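# Decoding Coded Apertures with a Second Mask via Factorization in the Wiener Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which point spread functions a coded aperture camera can realize when its decoder is also a mask. We work in the cyclic convolution model, with gray-scale masks and a balanced (signed) decoder. We show that every real point spread function $h\neq0$ is realized exactly, with gain within a universal factor of the upper bound $1/\|\hat h\|_1$. Such cameras therefore meet a waterfilling bound on mean square error, up to a constant factor in exposure time, for every circulant scene covariance and every level of white noise after the decoder. The underlying theorem is that, on a compact abelian group, every function with an absolutely convergent Fourier series is the convolution of two continuous functions, each bounded by $8\|\hat h\|_1^{1/2}$. On $n$ pixels, a randomized algorithm finds the factors with an expected $O(\log^* n)$ Fourier transforms in exact arithmetic. On general compact groups, a sum of two convolutions of continuous complex functions always suffices, while a single convolution of bounded functions may not.

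## 1. Introduction

A coded aperture camera records the convolution of a scene with a mask, and a second convolution turns the record into an image. In the early proposals of Ables [1] and Dicke [2], the second convolution could be done by analog means. A decoder that is itself a transparency has bounded entries, just as the aperture does. Uniformly redundant arrays [3] are a well-known pair of this kind: a binary aperture and a $\pm1$ decoder whose point spread function (PSF) is a single spike. For other PSFs, one can derive masks from Gaussian fields with the desired autocorrelation [4], although the match is then not exact.

Building on [5], Ajjanagadde, Thrampoulidis, Yedidia and Wornell [6] found apertures that are optimal, up to a constant factor in exposure, for every circulant scene covariance. Their tool is Nazarov's theorem [7]. Like the earlier theorem of de Leeuw, Kahane and Katznelson [8], it supplies a bounded function whose Fourier coefficients dominate a given square summable sequence. The decoder in [6] is an unrestricted linear filter. We ask what is lost if it too must be a mask.

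This is a factorization problem. Write $\|h\|_A=\sum|\hat h|$ for the norm of the Wiener algebra, let $\|h\|_A=1$, and seek $h=u*v$ with both factors bounded. Taking square roots of the coefficients puts both factors in $L^2$. Adding random signs puts them in every $L^p$ with $p<\infty$, and on $n$ pixels gives $\|u\|_\infty\|v\|_\infty=O(\log n)$ [9]. The theorems of [7, 8] give a bounded $u$ with $|\hat u|\ge|\hat h|^{1/2}$, but they control the cofactor only in $L^2$. These are the strongest earlier results on the problem that we know of.

We make three contributions.

First, we bound both factors by a universal constant (Thm. 1). Thus $A(G)=C(G)*C(G)$ for every compact abelian group $G$, including the circle, where the right side consists of single convolutions. This determines the best gain and the necessary exposure time of a two-mask camera up to universal constants (Props. 1 and 2).

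Second, we settle the number of convolutions needed on compact groups in general. Two always suffice (Thm. 2), and one does not suffice on $\prod_N SO(N)$ (Thm. 3).

Third, we compute the masks in nearly linear expected time (Prop. 3). The local search in [6] has no proven efficiency guarantee.

Alternating randomization with truncation, as we do, is the scheme of [8]. The new difficulty is that the coefficients must satisfy an equation instead of an inequality. We handle it with rare large jumps, in the spirit of Maurey's empirical method [10]. In the nonabelian case we also cancel errors on unused coordinates, an idea found in Blei's proof of Grothendieck's inequality [11].

## 2. Model

Index the pixels by $\mathbb Z_n$. Convolutions, Fourier coefficients and $L^p$ norms refer to the uniform probability measure, so $\widehat{a*b}=\hat a\hat b$.

The first stage is that of [6]. The real scene $f$ has circulant covariance with eigenvalues $p_k=p_{-k}\ge0$. The aperture is $a\in[0,1]^n$, with transmissivity $\rho=\hat a(0)$. After exposure time $t$, the sensor holds
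$$y=t\,a*f+z,\qquad \operatorname{Cov}z=\frac{t(W+J\rho)}{n}I,$$
where $W$ and $J$ measure thermal and shot noise.

We add a second stage. The decoder is a balanced mask $b\in[-1,1]^n$, that is, the difference of the two transparencies $(1\pm b)/2$. Its output is
$$y'=b*y+z',\qquad \operatorname{Cov}z'=\frac{tW'}{n^2}I.$$
Here $W'\ge0$ is arbitrary, so the factor $n^{-2}$ is only a normalization. We assume that $f,z,z'$ are uncorrelated and that $W+J+W'>0$.

The only further processing allowed is a scalar amplification $\kappa\in\mathbb R$, which gives the estimate $\mathbb Ef+\kappa(y'-\mathbb Ey')$. Its mean square error is
$$\operatorname{mse}(t,a,b,\kappa)=\sum_kp_k\,|1-\kappa t\,\hat a(k)\hat b(k)|^2+\frac{\kappa^2t}{n}\Big((W+J\rho)\|b\|_2^2+W'\Big).\tag{1}$$
When $W'=0$, any circulant filter can be scaled down to a mask at no cost, and minimizing over $b,\kappa$ recovers the linear minimum mean square error of [6]. When $W'>0$, this scaling amplifies $z'$.

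For a real PSF $h\ne0$, define the best *gain*
$$\lambda^*(h)=\max\{\lambda\ge0:\ \lambda h=a*b\ \text{ for some } a\in[0,1]^n,\ b\in[-1,1]^n\}.$$

Our factorization theorems concern a compact Hausdorff group $G$ with Haar probability measure. For an irreducible unitary representation $\pi$ of dimension $d_\pi$, put $\hat u(\pi)=\int u(x)\pi(x)\,dx$. Then $\widehat{u*v}=\hat u\hat v$, and
$$u(x)=\sum_\pi d_\pi\operatorname{tr}\big(\hat u(\pi)\pi(x)^*\big),\qquad \|u\|_2^2=\sum_\pi d_\pi\|\hat u(\pi)\|^2,\qquad \|u\|_A=\sum_\pi d_\pi\|\hat u(\pi)\|_{\rm tr}.$$
An unmarked matrix norm is the Hilbert–Schmidt norm, and $\|\cdot\|_{\rm tr}$ is the trace norm. The space $A(G)$ consists of the functions with $\|u\|_A<\infty$. For abelian $G$, the representations are the characters $\chi$.

## 3. Results

It helps to see first why the obvious design fails. Suppose that we decode with the reflected pattern $v(x)=u(-x)$, so that $|\hat u|^2=\hat h$. Let $K=\lfloor\log_3n\rfloor$, and let $\hat h$ equal $1/(2K)$ at $\pm3^j$ for $0\le j<K$, and zero elsewhere. Then
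$$u(x)=\sqrt{2/K}\sum_j\cos(2\pi3^jx/n+\phi_j)$$
for some phases $\phi_j$. Integrating against the probability density $\prod_j(1+\cos(2\pi3^jx/n+\phi_j))$ gives $\|u\|_\infty^2\ge K/2$. The logarithmic loss is therefore real for this design. Our factors avoid it by also using frequencies where $\hat h$ vanishes, with each such frequency used by at most one of them.

### 3.1. Lower bound

**Proposition 1.** *For every real $h\neq0$, we have $\lambda^*(h)\le1/\|h\|_A$. Moreover, put $\sigma^2=(W+J+W')/(tn)$ and*
$$L(t)=\min_{h}\Big\{\sum_kp_k|1-\hat h(k)|^2+\sigma^2\|h\|_A^2\Big\},\tag{2}$$
*where $h$ ranges over real functions. Then $\operatorname{mse}(t,a,b,\kappa)\ge L(t)$ for all $a,b,\kappa$.*

*Proof.* By Cauchy–Schwarz and Parseval, $\|a*b\|_A^2\le\|a\|_2^2\|b\|_2^2\le\rho\|b\|_2^2\le1$. This proves the first claim. It also gives
$$(W+J\rho)\|b\|_2^2+W'\ge(W+J+W')\|a*b\|_A^2.$$
Now compare (1) with (2) at $h=\kappa t\,a*b$. ∎

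Problem (2) is solved by waterfilling. For $p\not\equiv0$, its first order conditions give $\hat h(k)=(1-\mu/p_k)_+$ with $\mu=\sigma^2\sum_k(1-\mu/p_k)_+$, and hence $L(t)=\sum_k\min(p_k,\mu)$.

### 3.2. Upper bound

We use three standard facts throughout.

- A bounded measurable function on $G$ is an $L^2$ limit of continuous functions with the same bound.
- A sum of independent centered real variables, each bounded by $M$ and with total variance at most $s^2$, exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2s^2+2My/3))$. This is Bernstein's inequality.
- If a random series converges in $L^2$ of the product of the probability space with $G$, moment bounds for its partial sums pass to the limit by Fatou's lemma. All our random series have countably many nonzero terms and converge in this sense.

#### 3.2.1. Abelian groups

**Theorem 1.** *Let $G$ be a compact abelian group and $h\in A(G)$. There are continuous $u,v$, real if $h$ is real, such that $u*v=h$ and*
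$$\|u\|_\infty,\|v\|_\infty\le8\|h\|_A^{1/2},\qquad\|u\|_2,\|v\|_2\le2\|h\|_A^{1/2}.$$

It follows that both parts of Prop. 1 are tight up to constants.

**Proposition 2.** *For every $n$ and every real $h\ne0$,*
$$\lambda^*(h)\ge\frac1{160\,\|h\|_A}.$$
*For all $n,t,W,J,W',p$, there are $a,b,\kappa$ with $\operatorname{mse}(160^2t,a,b,\kappa)\le L(t)$.*

At each frequency, the pair $(\hat u,\hat v)$ must lie on a hyperbola, and truncating $u$ and $v$ moves it off. The first lemma puts it back without changing its mean, and with small variance. Norms of vectors are Euclidean.

**Lemma 1.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $c\in\mathbb K$, and put $V=\{(\alpha,\beta)\in\mathbb K^2:\alpha\beta=c\}$. Let $z\in V$, $\delta\in\mathbb K^2$ and $m=|z|+|\delta|$. There is a random $Z\in V$, taking at most five values, with*
$$\mathbb EZ=z+\delta,\qquad|Z_i-\mathbb EZ_i|\le5m,\qquad\mathbb E|Z_i-\mathbb EZ_i|^2\le25m|\delta|\qquad(i=1,2).$$

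*Proof.* Put $r=|c|^{1/2}$, so that $r\le|z|/\sqrt2$. Any $w\in\mathbb K^2$ is a convex combination of points $(s\omega,0)$ and $(0,s\omega')$, where $s=|w_1|+|w_2|$ and $|\omega|=|\omega'|=1$. If $c=0$, these lie in $V$. Otherwise $(s\omega,0)$ is the mean of
$$\Big((s+r)\omega,\ \frac c{(s+r)\omega}\Big)\quad\text{and}\quad\Big(-r\omega,\ -\frac c{r\omega}\Big)$$
with weights proportional to $s+r$ and $r$. The point $(0,s\omega')$ is treated in the same way. So $w$ is the mean of a distribution on at most four points of $V$, whose coordinates have modulus at most $s+r$.

If $\delta=0$, take $Z=z$. Otherwise put $q=|\delta|/m$ and $w=z+\delta/q$. With probability $1-q$ let $Z=z$, and with probability $q$ draw $Z$ from the distribution above. Then $\mathbb EZ=z+\delta$.

Since $|w|\le2m$, we have $|Z_i|\le2\sqrt2\,m+m/\sqrt2<4m$. Both $|z_i|$ and $|\mathbb EZ_i|$ are at most $m$. This gives the pointwise bound, and the variance is at most $\mathbb E|Z_i-z_i|^2\le25qm^2=25m|\delta|$. ∎

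For real $h$, let $\mathcal V$ be the set of $F=(u,v)\in L^2(G;\mathbb R^2)$ with $u*v=h$. It is closed in $L^2$. *Clipping* at $\lambda$ means replacing each coordinate by the nearest point of $[-\lambda,\lambda]$.

**Lemma 2.** *Let $\tau\ge24$ and $\tau'=1.9\exp(0.15\tau)$. Suppose that $F\in\mathcal V$ and $g\in L^2(G;\mathbb R^2)$ satisfy $\|F\|_2\le3$ and $\|F-g\|_2\le\tau^{-4}$. Then there are $F'\in\mathcal V$ and a continuous $e:G\to\mathbb R^2$, with both coordinates bounded by $13/\tau$, such that*
$$\|F'-g-e\|_2\le(\tau')^{-4}.$$

*Proof.* Put $\eta=\tau^{-4}$, $z_\chi=\hat F(\chi)$, $\delta_\chi=\hat g(\chi)-z_\chi$ and $m_\chi=|z_\chi|+|\delta_\chi|$. Then $\sum m_\chi^2\le16$. Call $\chi$ *heavy* if $m_\chi>\sqrt\eta$, and *light* otherwise. At most $16/\eta$ characters are heavy, so Cauchy–Schwarz gives
$$\sum_{\chi\text{ heavy}}|\delta_\chi|\le4\sqrt\eta,\qquad\sum_\chi m_\chi|\delta_\chi|\le4\eta.\tag{3}$$

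Keep $z_\chi$ at the heavy characters. At the light ones, replace it by the variable $Z_\chi$ of Lemma 1, with $c=\hat h(\chi)$. Do this independently for each pair $\{\chi,\bar\chi\}$, setting $Z_{\bar\chi}=\overline{Z_\chi}$ and taking $\mathbb K=\mathbb R$ when $\chi=\bar\chi$. Almost surely this defines
$$F'=g+\Xi-\sum_{\chi\text{ heavy}}\delta_\chi\bar\chi\ \in\mathcal V,\qquad\text{where}\quad\Xi=\sum_{\chi\text{ light}}(Z_\chi-\mathbb EZ_\chi)\bar\chi.$$

For fixed $x$, each coordinate $\Xi_i(x)$ is a sum of independent centered real terms bounded by $10\sqrt\eta$. By (3), their total variance is at most $2\cdot25\cdot4\eta=200\eta$. Hence
$$\mathbb P\big(|\Xi_i(x)|>s\sqrt\eta\big)\le2\exp\Big(-\frac{s^2}{400+20s/3}\Big)\le2\exp(-s/10)\qquad(s\ge120).$$
Since $12\tau\sqrt\eta=12/\tau$, integrating the tail gives
$$\mathbb E\big(|\Xi_i(x)|-12/\tau\big)_+^2\le\eta\int_0^\infty4s\exp\big(-(12\tau+s)/10\big)\,ds=400\,\eta\exp(-1.2\tau).$$

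Sum over $i$, integrate over $x$, and apply Markov's inequality. With probability at least $1/2$, clipping $\Xi$ at $12/\tau$ changes it in $L^2$ by at most
$$40\tau^{-2}\exp(-0.6\tau)\le\frac{\exp(-0.6\tau)}{14.4}<(\tau')^{-4}.$$
Fix such an outcome. Let $e$ be the clipped $\Xi$ minus the heavy sum. Its coordinates are bounded by $12/\tau+4/\tau^2\le13/\tau$. The last displayed inequality is strict, so we may replace $e$ by a continuous approximation with the same bound. ∎

*Proof of Thm. 1.* Assume first that $h$ is real and $\|h\|_A=1$, and put $r_\chi=|\hat h(\chi)|^{1/2}$. Let $\omega_\chi$ be a uniform sign if $\chi=\bar\chi$, and uniform on the unit circle otherwise. Take these independent, subject to $\omega_{\bar\chi}=\bar\omega_\chi$. Define $F_0\in\mathcal V$ by
$$\hat F_0(\chi)=\big(\omega_\chi r_\chi,\ \bar\omega_\chi\hat h(\chi)/r_\chi\big),$$
with value $0$ when $r_\chi=0$. Both coordinates of $F_0$ have $L^2$ norm $1$.

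For uniform $\theta$ we have $\mathbb E\exp(2sr\cos\theta)\le\exp(s^2r^2)$, and also $\cosh(sr)\le\exp(s^2r^2/2)$. So each coordinate $X$ of $F_0(x)$ satisfies $\mathbb E\exp(sX)\le\exp(s^2/2)$. Consequently
$$\mathbb E(|X|-7)_+^2\le\int_0^\infty4s\exp(-49/2-7s)\,ds=\frac4{49}\exp(-49/2).$$
With probability at least $1/2$, clipping $F_0$ at $7$ therefore changes it in squared $L^2$ norm by at most
$$\frac{16}{49}\exp(-49/2)<7.5\cdot10^{-12}<24^{-8}.$$
We obtain a continuous $g_0$, with coordinates bounded by $7$, such that $\|F_0-g_0\|_2\le24^{-4}$.

Starting from $\tau_0=24$, apply Lemma 2 repeatedly, with $g_{j+1}=g_j+e_j$ and $\tau_{j+1}=\tau_j'$. Since $\tau_{j+1}\ge2.5\tau_j$, we have $\sum_j13/\tau_j<0.903$. Each coordinate of each $g_j$ thus has supremum norm below $7.91$ and $L^2$ norm below $1.91$. In particular $\|F_j\|_2\le1.91\sqrt2+24^{-4}<3$, as the lemma requires. The $g_j$ converge uniformly, and $\|F_j-g_j\|_2\to0$. Their limit lies in $\mathcal V$ and satisfies the stated bounds.

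For complex $h$, apply the real case on $G\times\mathbb T$ to $2\operatorname{Re}(h(x)e^{i\theta})$, whose $A$-norm is $2\|h\|_A$. Take the coefficient of $e^{i\theta}$ in each factor. These coefficients convolve to $h$. For a real function, taking this coefficient multiplies the supremum norm by at most $2/\pi$ and the $L^2$ norm by at most $1/\sqrt2$, so the same bounds hold. ∎

*Proof of Prop. 2.* Normalize $\|h\|_A=1$ and take $u,v$ from Thm. 1. Changing both signs if necessary, assume $\hat u(0)\ge0$. Put
$$a=\frac{8+u}{16},\qquad b=\frac1{10}\Big(v-\frac{8\hat v(0)}{8+\hat u(0)}\Big).\tag{4}$$
Then $a\in[0,1]^n$, and $b\in[-1,1]^n$ because $|\hat v(0)|\le\|v\|_2\le2$. At every frequency, including $0$, we have $\hat a\hat b=\hat u\hat v/160$. This proves the first claim.

For the second, let $h$ minimize (2). If $h=0$, take $\kappa=0$. Otherwise choose $a,b$ with $a*b=h/(160\|h\|_A)$, and put $\kappa=\|h\|_A/(160t)$. At exposure $160^2t$, the first term of (1) equals the first term of (2), and the second is at most $\sigma^2\|h\|_A^2$. ∎

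#### 3.2.2. Nonabelian groups

In this subsection, $C$ denotes absolute constants.

**Theorem 2.** *Let $G$ be any compact group and $h\in A(G)$. There are continuous complex functions $u_1,u_2,v_1,v_2$, bounded by $C\|h\|_A^{1/2}$, with*
$$h=u_1*v_1+u_2*v_2.$$
*They can be taken real if $h$ is real and all irreducible representations of $G$ are realizable over $\mathbb R$.*

Let $\|h\|_A=1$. Take $\mathbb K=\mathbb C$, or $\mathbb K=\mathbb R$ with real orthogonal $\pi$ in the real case. Write $d=d_\pi$ and $H=\hat h(\pi)$. By the singular value decomposition, fix $H=XY$ with $\|X\|^2=\|Y\|^2=\|H\|_{\rm tr}$.

We record the coefficient of $F=(u_1,u_2,v_1,v_2)$ at $\pi$ as $z_\pi=(A,B)$, where
$$A=\begin{pmatrix}\hat u_1&\hat u_2\end{pmatrix},\qquad B=\begin{pmatrix}\hat v_1\\ \hat v_2\end{pmatrix},\qquad|z_\pi|^2=d\big(\|A\|^2+\|B\|^2\big).$$
Thus $\|F\|_2^2=\sum|z_\pi|^2$. Now $\mathcal V$ is the closed set of $F\in L^2(G;\mathbb K^4)$ with $AB=H$ for all $\pi$. Call $\ker A\cap\ker B^*\subset\mathbb K^{2d}$ the *free space* at $\pi$.

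We need two known moment bounds.

- If $U$ is Haar distributed on $O(r)$ or $U(r)$, then $(\mathbb E|\operatorname{tr}MU|^8)^{1/8}\le C\|M\|/\sqrt r$ for every matrix $M$ [12, Ch. V].
- A polynomial of degree at most two in Gaussian variables has $L^8$ norm at most $C$ times its $L^2$ norm [13, Ch. 5].

**Lemma 3.** *For each $\pi$, let $S$ be a $d\times\ell$ matrix, $T$ an $\ell\times d$ matrix, and $\mathcal K\subset\mathbb K^{2d}$ a subspace of dimension at least $\max(\ell,d/4)$. Suppose that $s^2=\sum_\pi d(\|S\|^2+\|T\|^2)$ is finite. Then there are isometries $U:\mathbb K^\ell\to\mathcal K$, one for each $\pi$, such that the function with coefficients $(SU^*,UT)$ has $L^8$ norm at most $Cs$.*

*Proof.* Choose the isometries independently and uniformly. At a fixed $x$, each coordinate of the function is a sum of independent symmetric terms. Up to conjugation, each has the form $d\operatorname{tr}(MU)$ with $\|M\|\le\max(\|S\|,\|T\|)$. Its $L^8$ norm is thus at most $C\sqrt d\,\|M\|$. By the inequalities of Khintchine and Minkowski, the sum has $L^8$ norm at most $Cs$. Integrate the eighth moment over $x$ and fix a good outcome. ∎

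**Lemma 4.** *Let $D\ge24$ and $0<\eta\le1/D$. Let $F\in\mathcal V$ satisfy $\|F\|_2\le3$ and have free space of dimension at least $d/2$ whenever $d>D$. If $\|F-g\|_2\le\eta$, there is $F'\in\mathcal V$ with*
$$\|F'-g\|_8\le CD\sqrt\eta.$$
*For $d>D$, passing from $F$ to $F'$ lowers the dimension of the free space by at most $6d/D$.*

*Proof.* Let $\delta_\pi$ be the coefficient of $g-F$. We change nothing where $\delta_\pi=0$.

*Representations with $d\le D$.* Any quadruple $w=(A_1,A_2,B_1,B_2)$ of $d\times d$ blocks is the average of the eight points
$$(4A_1,\pm X,0,\pm Y),\quad(0,\pm X,4B_1,\pm Y),\quad(\pm X,4A_2,\pm Y,0),\quad(\pm X,0,\pm Y,4B_2),$$
where the two signs within a point agree. All eight satisfy $AB=H$. Their norms are at most $4|w|+|z_\pi|$, because $2d\|H\|_{\rm tr}\le|z_\pi|^2$.

Put $m_\pi=|z_\pi|+|\delta_\pi|$ and jump with probability $|\delta_\pi|/m_\pi$, as in Lemma 1. This gives a random solution $Z_\pi$ of $AB=H$ with
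$$\mathbb EZ_\pi=z_\pi+\delta_\pi,\qquad|Z_\pi-\mathbb EZ_\pi|\le10m_\pi,\qquad\mathbb E|Z_\pi-\mathbb EZ_\pi|^2\le100m_\pi|\delta_\pi|.$$
Use independent $Z_\pi$ when $m_\pi\le\sqrt\eta$, and keep $z_\pi$ otherwise. The bounds (3) hold as before.

A single coefficient $w$ contributes at most $d|w|\le D|w|$ at any point of $G$. The kept coefficients thus contribute at most $4D\sqrt\eta$ to $F'-g$. The others contribute independent centered terms bounded by $10D\sqrt\eta$, with total variance at most $400D^2\eta$. By Bernstein's inequality and Fubini, some outcome makes this part of $F'-g$ at most $CD\sqrt\eta$ in $L^8$.

*Representations with $d>D$.* Write $\delta_\pi=(\Delta,\Delta')$ and $k=\lceil d/D\rceil\le2d/D$. Let $\Gamma$ be a $2d\times k$ matrix of independent real $N(0,1/k)$ entries, chosen independently for each $\pi$. Put
$$R=\Gamma\Gamma^{\mathsf T},\qquad\tilde A=A+\Delta R,\qquad\tilde B=B+R\Delta'.$$
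The pair $(\tilde A,\tilde B)$ differs from the coefficient of $g$ by $(\Delta(R-I),(R-I)\Delta')$.

At a fixed $x$, each coordinate of the resulting difference is $\sum_\pi d\operatorname{tr}(M(R-I))$, where $d\|M\|^2\le|\delta_\pi|^2$. The terms are independent and centered, with variances at most $2d^2\|M\|^2/k\le2D|\delta_\pi|^2$. By the Gaussian moment bound and Fubini, we can fix the $\Gamma$ so that the difference has $L^8$ norm at most $C\sqrt D\,\eta$. Its $L^2$ norm is no larger, so
$$\sum_\pi d\big(\|\Delta R\|^2+\|R\Delta'\|^2\big)\le CD\eta^2.\tag{5}$$

The error in the product is
$$E=H-\tilde A\tilde B=-\Delta R\tilde B-AR\Delta',$$
which has rank at most $2k$. By (5) and Cauchy–Schwarz, $\sum_\pi d\|E\|_{\rm tr}\le C\sqrt D\,\eta$. Write $E=ST$ with inner dimension $2k$ and $\|S\|^2=\|T\|^2=\|E\|_{\rm tr}$.

Let $\mathcal K$ be the intersection of the old free space with $\ker\Gamma^{\mathsf T}$. Its dimension is at least $d/2-k\ge d/4\ge2k$, and both $\tilde A$ and $\tilde B^*$ vanish on it. Take $U$ from Lemma 3 and set
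$$A'=\tilde A+SU^*,\qquad B'=\tilde B+UT.$$
The cross terms vanish, so $A'B'=\tilde A\tilde B+ST=H$. This last change has $L^8$ norm at most $CD^{1/4}\sqrt\eta$. The new free space contains the orthogonal complement of the range of $U$ in $\mathcal K$, so at most $3k\le6d/D$ dimensions are lost. ∎

*Proof of Thm. 2.* We use the truncation bound
$$\|\Xi\,\mathbf 1_{|\Xi|>\lambda}\|_2\le\|\Xi\|_8^4/\lambda^3.\tag{6}$$
Let $D_j=2^jD_0$ and $\eta_j=D_j^{-10}$, where $D_0\ge24$ is a large absolute constant.

Apply Lemma 3 with $S=X$, $T=Y$ and $\mathcal K=\mathbb K^{2d}$. It gives $F_0\in\mathcal V$ with $\|F_0\|_2=\sqrt2$, $\|F_0\|_8\le C$, and free spaces of dimension at least $d$. By (6), there is a continuous $g_0$, bounded in terms of $D_0$ alone, with $\|F_0-g_0\|_2\le\eta_0$.

Given $F_j$ and $g_j$, Lemma 4 gives $F_{j+1}$ with $\|F_{j+1}-g_j\|_8\le CD_j^{-4}$. Truncate this difference at $1/D_j$. By (6), the remainder has $L^2$ norm at most $C^4D_j^{-13}$, which is less than $\eta_{j+1}$ if $D_0$ is large. So there is a continuous $g_{j+1}$ with
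$$\|g_{j+1}-g_j\|_\infty\le1/D_j,\qquad\|F_{j+1}-g_{j+1}\|_2\le\eta_{j+1}.$$

The hypotheses of Lemma 4 persist. Indeed, $\|F_j\|_2\le\sqrt2+2\eta_0+2/D_0<3$. A representation with $d>D_j$ also had $d>D_i$ at all earlier steps, so it has lost at most $\sum_i6d/D_i\le d/2$ free dimensions. The uniform limit of the $g_j$ lies in $\mathcal V$ and is bounded by an absolute constant. ∎

### 3.3. One convolution is not always enough

**Theorem 3.** *There are real $h_N\in A(SO(N))$, $N\ge3$, with $\|h_N\|_A\le2$ and*
$$\inf\{\|u\|_\infty\|v\|_\infty:\ u*v=h_N\}\to\infty\qquad(N\to\infty),$$
*even if complex factors are allowed. On $G=\prod_{N\ge3}SO(N)$, some real $h\in A(G)$ is not the convolution of two bounded functions.*

The obstruction comes from Hermite expansions. Let $\gamma$ be the standard Gaussian density and $\mathrm{He}_m$ the monic Hermite polynomials, and put $\varphi_m=\int\varphi\,\mathrm{He}_m\gamma$. We need a uniqueness statement of the type studied by Fuchs [14], and we prove it directly.

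**Lemma 5.** *If $\varphi,\psi\in L^\infty(\mathbb R)$ and $\varphi_m\psi_m=0$ for all odd $m\ge3$, then $\varphi_1\psi_1=0$.*

*Proof.* Assume that both functions are bounded by $1$. For $c=\operatorname{Re}z>1$, put
$$k_z(s)=\int_0^\infty\xi^ze^{-\xi^2/2}\sin(s\xi)\,d\xi,\qquad M_\varphi(z)=\int\varphi(s)k_z(s)\,ds.$$
For odd $m\ge3$ we have $k_m=\pm\pi\,\mathrm{He}_m\gamma$, so $M_\varphi(m)=\pm\pi\varphi_m$.

Let $I(c)=\int_0^\infty\xi^ce^{-\xi^2/2}d\xi=2^{(c-1)/2}\Gamma(\frac{c+1}2)$. Two integrations by parts give
$$(1+s^2)|k_z(s)|\le|z(z-1)|\,I(c-2)+(2|z|+2)\,I(c)+I(c+2).$$
Thus $M_\varphi$ is analytic for $c>1$. Since $I(c+2)=(c+1)I(c)$, we get $|M_\varphi(z)|\le C|z|^2I(c)$ for $c\ge2$. In that range the duplication formula gives $I(c)^2\le C\,\Gamma(c+1)$. Hence $\Phi(z)=M_\varphi(z)M_\psi(z)/z^7$ satisfies $|\Phi(z)|\le C\,\Gamma(c)/|z|^2$ for $c\ge2$.

It follows that
$$Q(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\Phi(z)\xi^{-z}dz\qquad(\xi>0)$$
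is independent of $c\ge2$, and that $|Q(\xi)|\le C\,\Gamma(c)\xi^{-c}$. Taking $c=\max(2,\xi)$ gives $\xi^2Q(\xi)=O(e^{-\xi/2})$. By Mellin inversion, $\Phi(z)=\int_0^\infty Q(\xi)\xi^{z-1}d\xi$ for $c>2$.

By hypothesis, $\Phi$ vanishes at $3,5,7,\dots$. So all moments of the even function $\xi^2Q(|\xi|)$ vanish. Its Fourier transform is analytic in a strip, and is therefore zero. Thus $\Phi\equiv0$, and one of the two factors, say $M_\varphi$, vanishes identically. The odd part of $\varphi$ then equals $\varphi_1s$. It is bounded, so $\varphi_1=0$. ∎

*Proof of Thm. 3.* Let $\pi_m$ be the representation of $SO(N)$ on spherical harmonics of degree $m$, and let $d_m$ be its dimension. These representations are irreducible, real and pairwise inequivalent, and $d_1=N$.

Let $\nu_N$ be the law of $\sqrt Nw_1$ for $w$ uniform on the sphere, and let $P_m$ be its orthonormal polynomials, with positive leading coefficients. Then $\zeta_m(w)=P_m(\sqrt Nw_1)$ is a unit zonal harmonic. Define $h_N$ by
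$$\hat h_N(\pi_1)=\frac1N\zeta_1\zeta_1^*,\qquad\hat h_N(\pi_m)=\frac{I-\zeta_m\zeta_m^*}{2^md_m^2}\quad(m\ge2),$$
with all other coefficients zero. It is real, has mean zero, and satisfies $\|h_N\|_A\le2$.

Suppose that $u*v=h_N$ with $u,v$ bounded. For $m\ge2$, the product $\hat u(\pi_m)\hat v(\pi_m)$ has range $\zeta_m^\perp$ and kernel $\mathbb C\zeta_m$. One of the two square matrices is therefore singular. If it is the first, its range is exactly $\zeta_m^\perp$. If it is the second, its kernel is exactly $\mathbb C\zeta_m$. So
$$\hat u(\pi_m)^*\zeta_m=0\quad\text{or}\quad\hat v(\pi_m)\zeta_m=0\qquad(m\ge2).\tag{7}$$
At $m=1$, Cauchy–Schwarz gives $\|\hat u(\pi_1)^*\zeta_1\|\,\|\hat v(\pi_1)\zeta_1\|\ge1/N$.

We now reduce to functions of one variable. We have
$$(\hat v(\pi_m)\zeta_m)(w)=\int v(x)P_m\big(\sqrt N\langle w,xe_1\rangle\big)\,dx.$$
For $m=1$, this equals $\sqrt N\,c\cdot w$ for some $c\in\mathbb C^N$, and its $L^2$ norm is $|c|$. Fix a real unit vector $w$ with $|c\cdot w|\ge|c|/\sqrt2$. Let $\psi^{(N)}(s)$ be the conditional expectation of $v(x)$ given $\sqrt N\langle w,xe_1\rangle=s$, extended by zero to $\mathbb R$. It is bounded by $\|v\|_\infty$, and
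$$\int\psi^{(N)}P_m\,d\nu_N=(\hat v(\pi_m)\zeta_m)(w).$$
Define $\varphi^{(N)}$ in the same way from $\overline{u(x^{-1})}$, whose transform is $\hat u^*$. The product
$$\int\varphi^{(N)}P_m\,d\nu_N\cdot\int\psi^{(N)}P_m\,d\nu_N$$
has modulus at least $1/2$ for $m=1$. By (7), it vanishes for $m\ge2$.

Suppose that $\|u\|_\infty\|v\|_\infty$ stays bounded along a sequence $N\to\infty$. Rescale so that the two norms agree, and pass to weak-* limits $\varphi,\psi$ in $L^\infty(\mathbb R)$. The density of $\nu_N$ is proportional to $(1-s^2/N)_+^{(N-3)/2}$. It tends to $\gamma$ and is at most $Ce^{-s^2/4}$ for $N\ge6$. By Gram–Schmidt and dominated convergence, $P_m\nu_N\to\mathrm{He}_m\gamma/\sqrt{m!}$ in $L^1(\mathbb R)$ for each $m$. Hence $|\varphi_1\psi_1|\ge1/2$, while $\varphi_m\psi_m=0$ for all $m\ge2$. This contradicts Lemma 5.

For the last claim, choose distinct $N_j$ at which the infimum exceeds $4^j$, and put $h(x)=\sum_{j\ge1}2^{-j}h_{N_j}(x_{N_j})$. Integrating out all coordinates except $x_{N_j}$ preserves convolution, does not increase supremum norms, and sends $h$ to $2^{-j}h_{N_j}$. So $h=u*v$ would force $\|u\|_\infty\|v\|_\infty\ge2^j$ for every $j$. ∎

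### 3.4. Randomized algorithm

We count exact real arithmetic, comparisons, elementary functions and uniform random draws at unit cost, and write $\log^*$ for the iterated logarithm.

**Proposition 3.** *Given a real $h\ne0$ on $\mathbb Z_n$, one can compute masks $a\in[0,1]^n$ and $b\in[-1,1]^n$ with $a*b=h/(160\|h\|_A)$ in expected time $O(n\log n\log^*n)$.*

*Proof.* Normalize $h$ and follow the proof of Thm. 1. Each random trial takes $O(n)$ operations and $O(1)$ fast Fourier transforms. It succeeds with probability at least $1/2$, and success is checked by computing an $L^2$ norm. Repeat each trial until it succeeds.

Stop as soon as $\tau_j^4\ge20\sqrt n$. Since $\tau_{j+1}=1.9\exp(0.15\tau_j)$, this takes $O(\log^*n)$ rounds. At that point
$$\|F_j-g_j\|_\infty\le\sqrt n\,\|F_j-g_j\|_2\le0.05.$$
So $F_j$, which is already an exact factorization, satisfies the bounds of Thm. 1. Apply (4) to it. ∎

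## 4. Discussion and Future Work

Requiring the decoder to be a mask costs only a constant factor in our model, whatever the PSF. The proofs of Props. 1–3 apply unchanged to $\mathbb Z_n\times\mathbb Z_n$, so they cover 2D apertures, including nonseparable PSFs and priors. The masks are gray-scale. This cannot be avoided in an exact statement about all PSFs, because there are only finitely many binary pairs of a given size.

We have not optimized the constants. For a noiseless digital decoder ($W'=0$), the exposure factor of [6] is smaller than ours. What Prop. 2 adds is an exactly prescribed PSF and a guarantee that is uniform in $W'$. The best constant in Thm. 1 remains open.

Thm. 2 contains Grothendieck's inequality, with an unspecified constant. On $SO(N)$, the function $h(x)=\langle xe_1,e_1\rangle$ has $A$-norm $1$, and the theorem gives
$$\langle xe_1,ye_1\rangle=\sum_{i=1}^2\int u_i(x^{-1}k)\,v_i(k^{-1}y)\,dk$$
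with factors bounded independently of $N$. This is the integral form of that inequality [11]. In the other direction, Grothendieck's inequality and averaging express a function on a finite group as a sum of convolutions with controlled total norm, but they do not bound the number of terms by a constant. Thms. 2 and 3 show that, over all compact groups, the right number is two.

We do not know which nonabelian groups admit a single convolution. Our counterexample needs $N\to\infty$, so it leaves open the case of $SO(3)$, as well as the existence of a uniform constant for finite groups.
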